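# A SHARP FACTOR OF TWO FOR NESTED GENERALIZED FOLEY-SAMMON DISCRIMINANT VECTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Foley-Sammon transform produces one ordered list of discriminant vectors, which can be cut off at any length. Its generalization (GFST), the trace ratio model, lacks this property, because its optimal subspaces of different dimensions are not nested. We determine how much of the trace ratio must be given up to restore nestedness. Our first main result is that the sequential scheme which always appends the vector giving the largest trace ratio attains more than half of the global optimum in every dimension at once. More precisely, the optimum in dimension $l$ never exceeds the harmonic mean of the first and the $l$th sequential values. No assumption on conditioning or eigenvalue gaps is needed. Our second main result is that no nested scheme can guarantee a constant larger than $1/2$, even for two classes and three features. We also characterize the pairs of subspaces that can be optimal in two different dimensions. For the regularized GFST on undersampled data, we show that the sequential vectors can be computed in the span of the samples and improve the guarantee to $(l+1)/(2l)$.

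**Key words.** Dimension reduction, linear discriminant analysis, Foley-Sammon transform, trace ratio, nested subspaces, greedy algorithm

**AMS subject classifications.** 15A42, 62H30, 65F15, 68W25

## 1. Introduction.

**1.1. Background of the GFST.** Let the columns of $A=[A_1,\dots,A_c]\in\mathbb R^{N\times n}$ be samples from $c$ classes. Denote by $n_j$ and $\mathbf m_j$ the size and the centroid of class $j$, and by $\mathbf m$ the centroid of all samples. Linear discriminant analysis (LDA) works with the scatter matrices

$$S_w=\frac1n\sum_{j=1}^c\sum_{\mathbf x\in A_j}(\mathbf x-\mathbf m_j)(\mathbf x-\mathbf m_j)^T,\qquad S_b=\frac1n\sum_{j=1}^c n_j(\mathbf m_j-\mathbf m)(\mathbf m_j-\mathbf m)^T .$$

The generalized Foley-Sammon transform (GFST) [5, 11] and its regularization (RGFST) [12] are instances of

$$\psi_l^*=\max_{V\in\mathbb R^{m\times l},\ V^TV=I_l}\psi(V),\qquad \psi(V)=\frac{\operatorname{tr}(V^TBV)}{\operatorname{tr}(V^TWV)},\tag{1.1}$$

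where $B\neq0$ is symmetric positive semi-definite and $W$ is symmetric positive definite. They correspond to $B=S_b$ with $W=S_w$ and with $W=S_w+\mu I_N$, $\mu>0$, respectively. For a fixed $l$ the problem is well understood. Zhang, Liao and Ng [12] proved that the iteration of [11] converges quadratically under a gap condition, and reduced the undersampled RGFST from order $N$ to order $n$; see also [9, 13].

In practice $l$ is seldom known beforehand, and several values are tried, as in [12, Table 7.2]. This is easy with the original Foley-Sammon transform [4], whose $j$th vector maximizes the Fisher ratio $v^TBv/v^TWv$ among vectors orthogonal to its predecessors. It is equally easy with classical LDA, whose subspaces are spanned by leading eigenvectors of $W^{-1}B$. Both families are nested, but both can be arbitrarily poor for (1.1). For

$$B=\operatorname{diag}(1,1,0),\qquad W=\operatorname{diag}(1,K,1),\qquad K>1,$$

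they select the first two coordinates and obtain $\psi=2/(1+K)$, while $\psi_2^*\ge1/2$.

The solutions of (1.1), on the other hand, are not nested. Ferrandi, Kravchenko, Hochstenbach and Oliveira [2] proved that $\psi^*_l$ is nonincreasing in $l$ and observed sizable angles between consecutive solutions in random examples. Szwagier and Pennec [10] enforce nestedness by optimizing a modified objective over flags, and point out that such objectives cannot a priori be related to the original problems. Cunningham and Ghahramani [1] demonstrate numerically that eigenvector heuristics are suboptimal for (1.1). This leaves the following question.

*Is there one ordered orthonormal basis whose first $l$ vectors attain a fixed fraction of $\psi_l^*$ for every $l$, whatever $B$ and $W$ are? If so, what is the largest such fraction?*

Questions of this type are familiar in clustering [8]. To our knowledge, the question has not been raised for the trace ratio, and no data-independent guarantee is known for any nested scheme.

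**1.2. Main contributions.** The answer is provided by Algorithm 1. The scheme itself is old: it goes back to the generalized optimal discriminant vectors of Liu, Cheng and Yang [7], which preceded the global formulation of [5]. Unlike the Foley-Sammon transform, it judges a new vector by the trace ratio of the whole list.

---

**Algorithm 1** The sequential scheme

Given $B$ and $W$ as in (1.1), let $V_0$ be the empty matrix. For $j=1,2,\dots,m$:

1. Choose any unit vector $v_j\perp v_1,\dots,v_{j-1}$ that maximizes $\psi([V_{j-1},v_j])$.
2. Set $V_j=[V_{j-1},v_j]$ and $\phi_j=\psi(V_j)$.

---

Our first main result (Theorem 4.6) is the enclosure

$$\phi_l\ \le\ \psi_l^*\ \le\ \frac{2\phi_1\phi_l}{\phi_1+\phi_l}\ <\ 2\phi_l,\qquad l=1,\dots,m.\tag{1.2}$$

Our second main result (Theorem 4.7) shows that the constant $2$ cannot be improved by any nested scheme. For any $1\le k<l<m$, there are problems with $\operatorname{rank}(B)=1$ in which attaining even slightly more than half of $\psi_l^*$ forces an arbitrarily large loss in dimension $k$. Together the two results give, for every $m\ge3$,

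$$\inf_{B,W}\ \max_{[x_1,\dots,x_m]\text{ orthogonal}}\ \min_{1\le l\le m}\frac{\psi([x_1,\dots,x_l])}{\psi_l^*}=\frac12 .\tag{1.3}$$

We add two further results. Theorem 3.1 describes how far the global solutions can be from being nested: if $\psi_k^*>\psi_l^*$, their smallest principal angle satisfies $\cos^2\theta>k/l$, and there is no other restriction. Theorem 5.1 extends the reduced model of [12] to Algorithm 1 and improves the constant for undersampled data.

**1.3. Paper organization.** Section 2 collects the known facts that we use. Section 3 treats pairs of global solutions, and Section 4 proves the two main results. Section 5 is devoted to undersampled data and Section 6 to computation. Section 7 concludes.

## 2. Preliminaries.

Let $St(l,m)=\{V\in\mathbb R^{m\times l}:V^TV=I_l\}$, and let $e_i$ be the $i$th coordinate vector. We write $C\succeq D$ if $C-D$ is positive semi-definite. The value $\psi(V)$ depends only on $\operatorname{span}(V)$. By Ky Fan's principle, for symmetric $C$ the maximum of $\operatorname{tr}(V^TCV)$ over $St(l,m)$ is the sum of the $l$ largest eigenvalues $\lambda_1(C)\ge\dots\ge\lambda_l(C)$.

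**LEMMA 2.1** ([5], [12, Theorems 3.4 and 3.5]). *We have $\rho=\psi_l^*$ if and only if the $l$ largest eigenvalues of $B-\rho W$ sum to zero. The global solutions of (1.1) are the orthonormal eigenbases belonging to these eigenvalues.*

**LEMMA 2.2** ([6, Proposition 3], [12, Lemma 4.1]). *If $\operatorname{rank}(A)=n$ and $\rho>0$, then $S_b-\rho S_w$ has exactly $c-1$ positive eigenvalues.*

## 3. Characterization of pairs of global solutions.

For $Y\in St(k,m)$ and $V\in St(l,m)$, the cosine of the smallest principal angle between their spans is $\|V^TY\|_2$.

**THEOREM 3.1.** *Let $1\le k<l<m$, $Y\in St(k,m)$ and $V\in St(l,m)$. There is a pair $(B,W)$ with $\psi_k^*>\psi_l^*$ for which $Y$ and $V$ are global solutions if and only if*

$$\|V^TY\|_2^2>k/l.\tag{3.1}$$

*In that case the pair can be chosen so that both optimal subspaces are unique.*

*Proof.* Suppose that such a pair is given, and put $E=B-\psi_l^*W$. Since $\operatorname{tr}(Y^TEY)>0$, we have $\lambda_1(E)>0$. Lemma 2.1 then gives $\nu:=-\lambda_l(E)>0$. It also shows that $M=V^TEV+\nu I_l$ satisfies $M\succeq0$, $\operatorname{tr}M=l\nu$ and $E+\nu I\preceq VMV^T$. Hence

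$$k\nu<\operatorname{tr}\big(Y^T(E+\nu I)Y\big)\le\operatorname{tr}(MV^TYY^TV)\le l\nu\,\|V^TY\|_2^2 .$$

Conversely, assume (3.1) and choose a unit $x\in\operatorname{span}(V)$ with $\|Y^Tx\|^2>k/l$. Put

$$E=l\,xx^T-I-\epsilon(I-VV^T),$$

with $\epsilon>0$ so small that $\sigma:=\operatorname{tr}(Y^TEY)/k>0$. The $l$ largest eigenvalues of $E$ are $l-1,-1,\dots,-1$. They sum to zero, are separated from the others, and have eigenspace $\operatorname{span}(V)$. Next put

$$E'=YY^T(E-\sigma I)YY^T-K(I-YY^T),\qquad W=E-E'.$$

For large $K$, the $k$ largest eigenvalues of $E'$ sum to zero, are separated from the others, and have eigenspace $\operatorname{span}(Y)$. With respect to $\operatorname{span}(Y)\oplus\operatorname{span}(Y)^\perp$,

$$W=\begin{bmatrix}\sigma I&E_{12}\\E_{21}&E_{22}+KI\end{bmatrix},$$

which is positive definite for large $K$. Finally, take $\rho$ so large that $B=E+\rho W$ is positive definite. Then $B-\rho W=E$ and $B-(\rho+1)W=E'$. Lemma 2.1 gives $\psi_l^*=\rho$ and $\psi_k^*=\rho+1$, with the prescribed unique optimal subspaces. $\square$

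In particular, all but one of the $k$ principal angles can be right angles. A proof of (1.2) therefore cannot rest on the optimal subspaces being nearly nested.

## 4. Approximation analysis.

**4.1. A decomposition of $W$.** Fix a run of Algorithm 1. Put

$$\beta_j=v_j^TBv_j,\qquad a_j=\sum_{i\le j}\beta_i,\qquad Q_j=I-V_jV_j^T,\qquad Q_0=I.$$

Since $\phi_1=\psi_1^*>0$, we have $0<a_1\le a_2\le\cdots$, and every $\phi_j$ is positive. Define

$$W_0=W-\frac{B}{\phi_1},\qquad t_j=\frac1{\phi_j}-\frac1{\phi_1},\qquad d_1=0,\qquad d_j=a_{j-1}(t_j-t_{j-1})\quad(j\ge2).$$

**LEMMA 4.1.** *For every unit vector $u\perp v_1,\dots,v_{j-1}$,*

$$u^T(W_0-t_jB)u\ge d_j,\tag{4.1}$$

*with equality for $u=v_j$. Moreover, $0=t_1\le t_2\le\cdots$, all $d_j$ are nonnegative, and*

$$(t_j-t_i)\beta_j\ge d_i-d_j\qquad(i<j).\tag{4.2}$$

*Proof.* We have $W_0-t_jB=W-B/\phi_j$ and $\operatorname{tr}(V_{j-1}^T(W_0-t_jB)V_{j-1})=-d_j$. Thus (4.1) restates the inequality $\psi([V_{j-1},u])\le\phi_j$, which is an equality for $u=v_j$.

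Applying (4.1) at step $i<j$ to $u=v_j$ gives $d_i\le d_j+(t_j-t_i)\beta_j$, which is (4.2). For $i=j-1$ this reads $a_j(t_j-t_{j-1})\ge d_{j-1}$. Starting from $d_1=0$, induction yields $t_j\ge t_{j-1}$ and $d_j\ge0$. $\square$

Now fix $l$. In the rest of Sections 4.1 and 4.2, all indices lie in $\{1,\dots,l\}$. For $t\ge0$ let

$$P(t)=\sum_{i:\,t_i\le t}v_iv_i^T,\qquad Q(t)=I-P(t),\qquad a(t)=\operatorname{tr}(P(t)B).$$

On $[t_j,t_{j+1})$ we have $Q(t)=Q_j$ and $a(t)=a_j$, so that

$$\int_0^{t_l}a(t)\,dt=\sum_{j=1}^ld_j.\tag{4.3}$$

**LEMMA 4.2.** *For each index $p$,*

$$W_0\succeq D_p+\int_0^{t_p}Q(t)BQ(t)\,dt,\qquad\text{where}\quad D_p=\sum_{i<p}d_iv_iv_i^T+d_pQ_{p-1}.\tag{4.4}$$

*Proof.* Let $N_j=Q_{j-1}(W_0-t_jB)Q_{j-1}$. By Lemma 4.1, $N_j-d_jQ_{j-1}$ is positive semi-definite, and its quadratic form vanishes at $v_j$. Hence $N_jv_j=d_jv_j$, and for $j<l$,

$$N_j=d_jv_jv_j^T+Q_jN_jQ_j=d_jv_jv_j^T+(t_{j+1}-t_j)Q_jBQ_j+N_{j+1}.$$

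Sum over $j<p$, and use $N_1=W_0$ and $N_p\succeq d_pQ_{p-1}$. $\square$

**4.2. Three estimates.** Throughout this subsection we assume $t_l=1$, which will be arranged by scaling $B$. Our aim is to prove

$$\operatorname{tr}\big(U^T(W_0-\tfrac12B)U\big)\ge0\qquad\text{for all }U\in St(l,m).\tag{4.5}$$

If $d_l$ is the largest of the $d_j$, this is short. Indeed, $Q(t)BQ(t)\succeq\frac12B-P(t)BP(t)$, so (4.4) bounds the left side of (4.5) from below by $\operatorname{tr}(U^TD_lU)-\int_0^1a(t)\,dt$. This is nonnegative by Ky Fan's principle and (4.3). In general, however, the $d_j$ can rise and fall. We shall therefore apply (4.4) with a different $p$ to each vector of a suitable basis.

Fix $U$, and choose an orthonormal basis $u_1,\dots,u_l$ of its span with

$$u_j\perp v_1,\dots,v_{j-1}.$$

Such a basis can be built in the order $u_l,\dots,u_1$, since each vector is subject to $l-1$ linear conditions. It plays the role of the exchange pairing in the analysis of combinatorial greedy algorithms [3]. Put $f_j(t)=u_j^T(W_0-tB)u_j$, an affine function of $t$. By the choice of the basis and (4.1),

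$$Q(t)u_j=u_j\quad(0\le t<t_j),\qquad f_j(t_i)\ge d_i\quad(i\le j).\tag{4.6}$$

Let $h$ be the last index with $t_h<1/2$, so that $1\le h<l$. Call $j$ *early* if $j\le h$, and *late* otherwise. Set

$$\delta_0=\max_{j>h}d_j,\qquad \tau_j=\max\{1-t_j,\tfrac12\}.$$

Note that $\delta_0\ge d_{h+1}>0$. Among the indices $p$ with $t_p\ge\tau_j$, let $p(j)$ be one with the largest $d_p$. It exists because $t_l=1$, and it is late.

Let $\bar D_p$ be the matrix obtained from $D_p$ by replacing every $d_i$ with $\min\{d_i,\delta_0\}$. Define

$$\chi_j=u_j^T\bar D_{p(j)}u_j\le\delta_0,\qquad
g_j=\begin{cases}\frac12t_j\beta_j,& j\text{ early},\\[2pt] \frac12(1-t_j)\beta_j+f_j(\frac12)-\chi_j,& j\text{ late}.\end{cases}$$

The first estimate reduces (4.5) to a comparison of these numbers with the $d_j$.

**LEMMA 4.3.** *For late $j$ we have $f_j(\frac12)\ge\chi_j$. In particular, all $g_j$ are nonnegative. Furthermore,*

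$$\operatorname{tr}\big(U^T(W_0-\tfrac12B)U\big)\ge\sum_{j=1}^l(\chi_j+g_j-d_j).$$

*Proof.* Let $X=B^{1/2}$. By (4.4) with $p=p(j)$,

$$u_j^TW_0u_j\ge\chi_j+\int_0^{\tau_j}\|XQ(t)u_j\|^2dt.$$

If $j$ is late, then $\tau_j=\frac12\le t_j$, and the integral equals $\frac12\|Xu_j\|^2$ by (4.6). This proves the first claim.

If $j$ is early, then $\tau_j=1-t_j$. Using (4.6) on $[0,t_j)$ and folding $[t_j,1-t_j]$ about its midpoint, we get

$$f_j(\tfrac12)-\chi_j\ge\int_{t_j}^{1/2}\Big(\|XQ(t)u_j\|^2+\|XQ(1-t)u_j\|^2-\|Xu_j\|^2\Big)dt.$$

For any vectors $x,y,z$,

$$\|x-y\|^2+\|x-z\|^2-\|x\|^2=\|x-y-z\|^2-2y^Tz\ge-\tfrac12\|y+z\|^2.$$

Apply this with $x=Xu_j$, $y=XP(t)u_j$ and $z=XP(1-t)u_j$, and sum over the early $j$. The $u_j$ are orthonormal, and $(P(t)+P(1-t))^2=3P(t)+P(1-t)$ for $t\le\frac12$. Therefore

$$\begin{aligned}
\sum_{j\le h}\big(f_j(\tfrac12)-\chi_j\big)&\ge-\frac12\int_0^{1/2}\big\|X\big(P(t)+P(1-t)\big)\big\|_F^2\,dt\\
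&=-\frac12\int_0^{1/2}\big(3a(t)+a(1-t)\big)dt\\
&=-\int_0^1a(t)\,dt+\frac12\int_0^{1/2}\big(a(1-t)-a(t)\big)dt\\
&=-\sum_{j=1}^ld_j+\frac12\sum_{j=1}^l\min\{t_j,1-t_j\}\,\beta_j .
\end{aligned}$$

The last line uses (4.3) and the fact that $\beta_j$ contributes to $a(1-t)-a(t)$ exactly when $t<t_j\le1-t$. Adding $\sum_{j\le h}\chi_j+\sum_{j>h}f_j(\frac12)$ to both sides finishes the proof. $\square$

The other two estimates account for the parts of the $d_j$ below and above $\delta_0$. Both use the level sets

$$\mathcal H_\delta=\{i:d_i>\delta\},\qquad\delta>0,$$

which never contain the index $1$. Since $t_i-t_{i-1}=d_i/a_{i-1}$ and the $a_i$ are nondecreasing, whenever $\mathcal H_\delta\subseteq\{1,\dots,q\}$ we have

$$t_i-t_{i-1}>\frac{\delta}{a_q}\quad(i\in\mathcal H_\delta),\qquad t_j-t_{j-1}\le\frac\delta{a_q}\quad(j>q).\tag{4.7}$$

**LEMMA 4.4.** *We have $\sum_j\chi_j\ge\sum_j\min\{d_j,\delta_0\}$.*

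*Proof.* Let $\Pi_p(\delta)$ be the spectral projector of $D_p$ for the eigenvalues greater than $\delta$. Then

$$\bar D_p=\int_0^{\delta_0}\Pi_p(\delta)\,d\delta,\qquad \sum_j\min\{d_j,\delta_0\}=\int_0^{\delta_0}|\mathcal H_\delta|\,d\delta .$$

It thus suffices to prove, for $0<\delta<\delta_0$, that

$$\sum_ju_j^T\Pi_{p(j)}(\delta)u_j\ge|\mathcal H_\delta|.\tag{4.8}$$

Let $q=\max\mathcal H_\delta$. Since $\delta<\delta_0$, the index $q$ is late. Hence the first index $j_0$ with $t_{j_0}\ge1-t_q$ satisfies $j_0\le q$.

For $j\ge j_0$ we have $\tau_j\le t_q$. Thus $d_{p(j)}\ge d_q>\delta$, and consequently $p(j)\le q$. So $I-\Pi_{p(j)}(\delta)$ is the sum of the $v_iv_i^T$ over the indices $i<p(j)$ outside $\mathcal H_\delta$. Put $\mathcal L=\{j_0,\dots,q\}\setminus\mathcal H_\delta$. As $u_j\perp v_i$ for $i<j_0$,

$$u_j^T\Pi_{p(j)}(\delta)u_j\ge1-\sum_{i\in\mathcal L}(v_i^Tu_j)^2\qquad(j\ge j_0).$$

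Because $\sum_j(v_i^Tu_j)^2\le1$, the left side of (4.8) is at least

$$(l-j_0+1)-|\mathcal L|=(l-q)+|\mathcal H_\delta|-r,$$

where $r$ is the number of elements of $\mathcal H_\delta$ smaller than $j_0$. If $r>0$, then (4.7) gives

$$\frac{r\delta}{a_q}<t_{j_0-1}<1-t_q\le\frac{(l-q)\delta}{a_q}.$$

So $r\le l-q$ in all cases, and (4.8) follows. $\square$

**LEMMA 4.5.** *We have $\sum_jg_j\ge L:=\sum_j\max\{d_j-\delta_0,0\}$.*

*Proof.* We may assume $L>0$. Write $\mathcal H_{\delta_0}=\{i_1<\dots<i_r\}$ and $d_{\max}=\max_jd_j$. All the indices $i_s$ are early. We estimate the $g_j$ with $j\le h+1$ and with $j\ge h+2$ separately.

*Indices $j\le h+1$.* Let $q\le h$ satisfy $d_q>\max\{d_{q+1},\delta_0\}$. Then $t_{q+1}>t_q$ by (4.2), and we claim that

$$g_{q+1}\ge\frac{t_{q+1}}{2(t_{q+1}-t_q)}\big(d_q-\max\{d_{q+1},\delta_0\}\big).\tag{4.9}$$

For $q<h$ this is immediate from (4.2). Let $q=h$ and $j=h+1$, so that the maximum in (4.9) is $\delta_0$. Since $p(j)\ge j$, (4.4) and (4.6) give $f_j(t_j)-\chi_j\ge0$. By (4.6) we also have $f_j(t_h)-\chi_j\ge d_h-\delta_0$. Interpolating at $\frac12\in(t_h,t_j]$ and using (4.2), we obtain

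$$f_j(\tfrac12)-\chi_j\ge\frac{t_j-\frac12}{t_j-t_h}(d_h-\delta_0),\qquad \beta_j\ge\frac{d_h-\delta_0}{t_j-t_h}.$$

These imply (4.9), because $(t_j-\frac12)+\frac12(1-t_j)=\frac12t_j$.

Now take $\delta\in[\delta_0,d_{\max})$ and $q=\max\mathcal H_\delta$. Then $q\le h$ and $\max\{d_{q+1},\delta_0\}\le\delta<d_q$. Moreover, (4.7) gives

$$t_{q+1}\ge(|\mathcal H_\delta|+1)(t_{q+1}-t_q).$$

By (4.9), $g_{q+1}$ is therefore at least the integral of $\frac12(|\mathcal H_\delta|+1)$ over those $\delta\in[\delta_0,d_{\max})$ with $\max\mathcal H_\delta=q$. Summing over $q$ yields

$$\sum_{j\le h+1}g_j\ge\frac12\int_{\delta_0}^{d_{\max}}(|\mathcal H_\delta|+1)\,d\delta=\frac L2+\frac{d_{\max}-\delta_0}2.\tag{4.10}$$

*Indices $j\ge h+2$.* Put $\sigma=\delta_0/a_h$. By (4.7) with $\delta=\delta_0$ and $q=h$,

$$s\sigma<t_{i_s}<\tfrac12\quad(1\le s\le r),\qquad t_j<\tfrac12+(j-h)\sigma\quad(j>h).$$

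Taking $s=r$ and $j=l$ shows that $l-h>r$. For $2\le s\le r$ we may therefore pair the early index $i=i_s$ with the late index $j=h+s$. This pair satisfies $t_j<\frac12+t_i$, that is, $\frac12-t_i<1-t_j$. By interpolation between $t_i$ and $t_j$, together with (4.6) and (4.2),

$$f_j(\tfrac12)\ge d_i-(\tfrac12-t_i)\frac{d_i-d_j}{t_j-t_i}\ge d_i-(1-t_j)\beta_j.$$

Since $f_j(\frac12)-\chi_j\ge0$ and $\chi_j\le\delta_0$, it follows that

$$g_j\ge\tfrac12\big((1-t_j)\beta_j+f_j(\tfrac12)-\chi_j\big)\ge\tfrac12(d_i-\delta_0).$$

Summing over $s=2,\dots,r$ gives

$$\sum_{j\ge h+2}g_j\ge\frac L2-\frac{d_{i_1}-\delta_0}2 .$$

Adding this to (4.10) proves the lemma. $\square$

**4.3. The harmonic mean bound and its optimality.** We can now prove the first main result.

**THEOREM 4.6.** *For every run of Algorithm 1 and every $l=1,\dots,m$,*

$$\phi_l\le\psi_l^*\le\frac{2\phi_1\phi_l}{\phi_1+\phi_l}.$$

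*In particular, $\phi_l>\psi_l^*/2$.*

*Proof.* The lower bound holds because $V_l$ is feasible. For the upper bound it suffices to show, for all $U\in St(l,m)$, that

$$\operatorname{tr}(U^TWU)\ge\frac12\Big(\frac1{\phi_1}+\frac1{\phi_l}\Big)\operatorname{tr}(U^TBU),$$

or equivalently $\operatorname{tr}(U^T(W_0-\frac{t_l}2B)U)\ge0$.

If $t_l=0$, this follows from $W_0\succeq0$, which is (4.1) for $j=1$. Otherwise replace $B$ by $t_lB$. This leaves $W_0$ and the admissible runs of Algorithm 1 unchanged, and makes $t_l=1$. Lemmas 4.4 and 4.5 give $\sum_j(\chi_j+g_j)\ge\sum_jd_j$, so Lemma 4.3 yields (4.5). $\square$

The second main result applies to all nested subspaces, however they are computed.

**THEOREM 4.7.** *Let $1\le k<l<m$ and $\eta>0$. There is a pair $(B,W)$ with $\operatorname{rank}(B)=1$ such that, whenever $Y\in St(k,m)$, $V\in St(l,m)$ and $\operatorname{span}(Y)\subset\operatorname{span}(V)$,*

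$$\psi(Y)\le\eta\,\psi_k^*\qquad\text{or}\qquad\psi(V)\le(\tfrac12+\eta)\,\psi_l^*.$$

*Proof.* For small $\epsilon>0$ take

$$B=bb^T,\qquad b=e_1+\epsilon^{-1}e_m,\qquad W=\operatorname{diag}\Big(\epsilon^2I_k,\ \frac1{l-k}I_{m-k-1},\ \epsilon^{-2}\Big).\tag{4.11}$$

Testing with $[e_1,\dots,e_k]$ and with $[(e_1+\epsilon e_m)/\sqrt{1+\epsilon^2},e_2,\dots,e_l]$ gives

$$\psi_k^*\ge\frac1{k\epsilon^2},\qquad \psi_l^*\ge\frac{4/(1+\epsilon^2)}{2+(k-1)\epsilon^2}=2-O(\epsilon^2).\tag{4.12}$$

All implied constants in this proof depend only on $k$, $l$ and $\eta$.

Suppose that $\psi(Y)>\eta\psi_k^*$, and let $w=\operatorname{tr}(Y^TWY)$. Then

$$\frac{\eta w}{k\epsilon^2}<\|Y^Tb\|^2\le2+2\epsilon^{-2}\|Y^Te_m\|^2\le2+2w,$$

so $w=O(\epsilon^2)$. It follows that $\|Y^Te_m\|=O(\epsilon^2)$ and $\sum_{i>k}\|Y^Te_i\|^2=O(\epsilon^2)$. Hence

$$\|Y^Tb\|\le1+O(\epsilon),\qquad \sum_{i\le k}\|Y^Te_i\|^2=k-O(\epsilon^2).$$

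After a change of basis in its span, we may write $V=[Y,Z]$ with $Z\in St(l-k,m)$. Each row of $V$ has norm at most one, so $\sum_{i\le k}\|Z^Te_i\|^2=O(\epsilon^2)$. With $\zeta=\|Z^Te_m\|/\epsilon$, we obtain

$$\operatorname{tr}(V^TBV)\le(1+O(\epsilon))^2+(\zeta+O(\epsilon))^2\le(1+O(\epsilon))(1+\zeta^2),$$

$$\operatorname{tr}(V^TWV)\ge\zeta^2+\frac{l-k-O(\epsilon^2)-\epsilon^2\zeta^2}{l-k}\ge(1-O(\epsilon^2))(1+\zeta^2).$$

Thus $\psi(V)\le1+O(\epsilon)$. By (4.12), this is at most $(\frac12+\eta)\psi_l^*$ when $\epsilon$ is small enough. $\square$

Theorem 4.6 and Theorem 4.7 with $k=1$, $l=2$ prove (1.3). We note two further consequences of the example (4.11) with $k=1$.

First, the harmonic mean is sharp for every value of $\phi_l/\phi_1$. As $\epsilon\to0$ we have $\phi_1\to\infty$, and the proof above gives $\phi_l\le1+O(\epsilon)$. Together with (4.12) and Theorem 4.6, this forces $\phi_l\to1$ and $\psi_l^*\to2$. Replacing $W$ by $W+sB$, $s\ge0$, adds $s$ to $1/\psi$ and changes no maximizer. The triple $(1/\phi_1,\,1/\psi_l^*,\,1/\phi_l)$ then tends to $(s,\,s+\frac12,\,s+1)$.

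Second, a matrix $B=bb^T$ describes two classes. In this case

$$\max_{y\in\operatorname{span}(V),\ \|y\|=1}\psi(y)=b^TV(V^TWV)^{-1}V^Tb$$

is proportional to the squared Mahalanobis distance between the projected centroids. In the example, every $V$ with $\psi(V)>(\frac12+\eta)\psi_l^*$ retains at most the fraction $\eta$ of the original squared distance. For $\eta<\frac12$ this includes the GFST solution. The sequential subspace retains all of it, since it contains Fisher's vector $v_1$. Thus the last factor of two in the trace ratio can cost almost all of the class separation.

## 5. The sequential RGFST for the undersampled problem.

In this section $B=S_b$ and $W=S_w+\mu I_N$, with $\mu>0$ and $\operatorname{rank}(A)=n<N$. Let the columns of $Q_A\in St(n,N)$ span the range of $A$. By [12, Theorem 4.2], for $l\le c-1$ the global problem is equivalent to the one for the reduced pair

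$$\big(Q_A^TS_bQ_A,\ \ Q_A^TS_wQ_A+\mu I_n\big).\tag{5.1}$$

The same reduction is valid for the sequential scheme.

**THEOREM 5.1.** *Let $l\le c-1$.*

*(i) The vectors $v_1,\dots,v_l$ of Algorithm 1 lie in $\operatorname{span}(A)$. The possible lists $v_1,\dots,v_l$ are exactly the images under $Q_A$ of the lists produced for the pair (5.1).*

*(ii) We have $\phi_l\ge\dfrac{l+1}{2l}\,\psi_l^*$.*

*(iii) For $l\ge3$, the constant in (ii) cannot be replaced by a number larger than $\dfrac{l}{2l-2}$.*

*Proof.* (i) Suppose that $j\le l$ and $v_1,\dots,v_{j-1}\in\operatorname{span}(A)$. Let $C$ be the compression of $S_b-\phi_jS_w$ to $\operatorname{span}(V_{j-1})^\perp$. By Lemma 4.1, every admissible $v_j$ is an eigenvector of $C$ for its largest eigenvalue. Interlacing and Lemma 2.2 give

$$\lambda_1(C)\ge\lambda_j(S_b-\phi_jS_w)>0.$$

Both scatter matrices vanish on $\operatorname{span}(A)^\perp$, so this subspace lies in the kernel of $C$ and is orthogonal to $v_j$. All maximizers in Step 1 thus lie in $\operatorname{span}(A)$, and restricting the search to that space does not change them.

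(ii) Since $\operatorname{rank}(S_w)\le n-c$, the kernel of $S_w$ has dimension greater than $l$. For $2\le j\le l$ it therefore contains a unit vector orthogonal to $v_1,\dots,v_{j-1}$. This vector is a candidate in Step 1, so

$$\frac1{\phi_j}\le\frac1{\phi_{j-1}}+\frac{\mu}{a_{j-1}}\le\frac1{\phi_{j-1}}+\frac{v_1^TWv_1}{a_1}=\frac1{\phi_{j-1}}+\frac1{\phi_1}.$$

Hence $\phi_l\ge\phi_1/l$, and Theorem 4.6 gives

$$\frac{\phi_l}{\psi_l^*}\ge\frac12\Big(1+\frac{\phi_l}{\phi_1}\Big)\ge\frac{l+1}{2l}.$$

(iii) By scaling the data we may take $\mu=1$. Let $n=c+1$ and $N=c+2$. For $K>1$ and $\xi>0$ put

$$b=\sqrt{l-2}\,e_1+\sqrt K\,e_N,\qquad H=[b,\ \xi e_2,\ \dots,\ \xi e_{c-1}].$$

Take $n_1=\dots=n_{c-1}=1$ and $n_c=2$. Let $G\in\mathbb R^{(c-1)\times c}$ have orthonormal rows that are orthogonal to $(\sqrt{n_1},\dots,\sqrt{n_c})$, and denote its columns by $G_j$. Choose the centroids $\mathbf m_j=e_c+\sqrt{n/n_j}\,HG_j$, and let the two samples of class $c$ be $\mathbf m_c\pm\sqrt{n(K-1)/2}\,e_N$. Then

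$$\mathbf m=e_c,\qquad B=HH^T,\qquad W=\operatorname{diag}(1,\dots,1,K).$$

The span of the samples contains $e_1,\dots,e_c$ and $e_N$, so $\operatorname{rank}(A)=n$.

Consider first the limiting pair with $\xi=0$. Then $v_1$ is parallel to $W^{-1}b\in\operatorname{span}\{e_1,e_N\}$, and

$$\alpha:=v_1^T(B-W)v_1=\frac{(l-1)(l-2)}{l-2+1/K}<l-1 .$$

The matrix $B-W$ has trace $l-3$ on the invariant plane $\operatorname{span}\{e_1,e_N\}$, and equals $-I$ on the orthogonal complement of this plane. Its compression to $v_1^\perp$ therefore has one eigenvalue $l-3-\alpha$, and all others equal to $-1$. By Ky Fan's principle, every $V\in St(l,N)$ whose span contains $v_1$ satisfies

$$\operatorname{tr}(V^T(B-W)V)\le\max\{\alpha-(l-1),\,-1\}<0.$$

The largest eigenvalue of $W^{-1}B$ is simple at $\xi=0$, so $\operatorname{span}(v_1)$ depends continuously on $\xi$ there. The trace above thus remains negative, uniformly in $V$, for small $\xi>0$. For such $\xi$ we have $\phi_l<1$.

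On the other hand, let $u$ be the unit vector parallel to $e_1+l\,e_N/\sqrt{(l-2)K}$. At $\xi=0$,

$$\lim_{K\to\infty}\psi([u,e_2,\dots,e_l])=\frac{(2l-2)^2/(l-2)}{l+l^2/(l-2)}=\frac{2l-2}{l},$$

and taking $\xi>0$ can only increase $\psi$. Choosing $K$ large and then $\xi$ small proves (iii). $\square$

## 6. Practical implementations.

Let $w_{j-1}=\operatorname{tr}(V_{j-1}^TWV_{j-1})$, with $a_0=w_0=0$. Step 1 of Algorithm 1 is the problem

$$\phi_j=\max_{0\ne v\perp v_1,\dots,v_{j-1}}\frac{v^T(B+a_{j-1}I)v}{v^T(W+w_{j-1}I)v}.$$

It asks for one extreme eigenpair of a symmetric definite pencil. Thus $l$ such eigenpairs provide the transforms for all dimensions $1,\dots,l$, and raising the dimension later leaves the extracted features unchanged. For undersampled data and $l\le c-1$, Theorem 5.1 allows these pencils to be taken of order at most $n$, after a QR decomposition costing $\mathcal O(Nn^2)$ flops.

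The enclosure (1.2) involves only $\phi_1$ and $\phi_l$, so it certifies the quality of $V_l$ without solving (1.1). If a global solution is wanted in a selected dimension, (1.2) supplies the initial interval needed by the bisection method of [5], and $V_l$ can be used to start the iteration studied in [11, 12].

## 7. Conclusions.

Requiring the generalized Foley-Sammon subspaces to be nested costs exactly a factor of two in the worst case. The sequential scheme achieves this factor in all dimensions at once, whereas the original Foley-Sammon transform and classical LDA achieve no constant factor. These guarantees concern the trace ratio, and we make no claim about classification accuracy on particular data sets. For undersampled data and $3\le l\le c-1$, the worst-case value of $\phi_l/\psi_l^*$ lies between $(l+1)/(2l)$ and $l/(2l-2)$. We have not closed the remaining gap of $1/(2l(l-1))$.
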